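# A Short Algebraic Proof of the Zero Error Bound for Single Hidden Layer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** A theorem of Kacur states that $N-1$ hidden neurons sharing one weight vector can map $N$ rational samples without error, for two broad classes of activation functions. Here, a short proof is given that treats both classes at once. If the shifts of the activation function could not fit the samples, its values on a grid would satisfy a linear recurrence. Factoring the recurrence shows that this is impossible. The proof needs no sorting, placement of thresholds, scaling of weights or limit of matrices. It also attains the stated number of parameters without the additional scale factor used in the original proof.

**Keywords:** zero-error mapping; single hidden layer; shared weights; activation functions; linear recurrence

## 1. Introduction

A basic question about a neural network is how many neurons and free parameters it needs to reproduce its training data. In [1], it was shown that $N-1$ hidden neurons with common weights suffice for $N$ rational samples, and that such a network can be trained by solving linear systems. The activation function may be of Relu type or of sigmoid type, and it need not be continuous, bounded or measurable.

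The usual way to obtain such a result is to design a particular hidden output matrix and then prove it regular. For sigmoid-type functions, this involves enlarging the weights until the neurons act almost as step functions.

This article shows that the matrix need not be designed. Rational samples can be encoded as integers, so that changing a bias shifts a sequence. The theorem then follows from one observation: a two-sided geometric sequence has no zero term and cannot tend to zero at both ends.

## 2. Related Work

### 2.1. Construction Methods for Single Hidden Layer Networks

In [2], the least upper bound $N-1$ was established for threshold neurons. In [3], a simpler derivation was given that reduces training to linear equations. In [4], $N$ neurons were shown to suffice for bounded nonlinear functions having a limit at one infinity, and a quantitative proof for sigmoidal functions appeared in [5]. For Relu, a very short proof using shared weights and a triangular matrix was given in [6]. The proof in [1] belongs to this family. Its idea of deriving the weights from the data format is retained here.

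### 2.2. Representation Theorems Based on Linear Independence

Another approach shows that no non-zero vector is orthogonal to all possible hidden outputs. In [7] (Theorem 5.1), this was done for continuous non-polynomial functions, and in [8] for locally integrable ones. Both allow each neuron its own slope. Linear independence was applied to finite mappings in [9], and unscaled units were considered in [10]. In [11] (Lemma 1), interpolation by $N$ neurons was obtained for continuous functions that are assumed not to be mean-periodic. In [12], independence of translates was studied through difference equations, including the case of continuous functions on the line that vanish at infinity.

These works are the closest to the present proof, and the orthogonality argument and its link to difference equations come from them. Positional encoding (Kronecker substitution) and the factorization of a difference operator are textbook devices. The contribution is to combine them into an elementary proof of the whole theorem of [1]. No result of the cited works is assumed.

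## 3. The Mapping Theorem and Its Proof

The statement below is Theorem 1 of [1], with the network written out. Its unnecessary assumptions, in particular that $F$ is bounded and $A\neq0$, are omitted.

**Theorem 1.** *Let $S\subset\mathbb R^D$ be a rectangular cuboid with finite sides $L_1,\dots,L_D$, let $F:S\to\mathbb R^M$, and let $\boldsymbol x_1,\dots,\boldsymbol x_N\in S\cap\mathbb Q^D$ be distinct. Let $f:\mathbb R\to\mathbb R$ satisfy one of the following:*

*(a) $f(t)=0$ for $t\le0$, and $f(t)\neq0$ for $t>0$;*

*(b) $f$ has finite limits $A$ at $+\infty$ and $B$ at $-\infty$, with $A\neq B$.*

*Then there is a network with $N-1$ hidden neurons and $M$ linear output neurons,*

$$
G(\boldsymbol x)=\boldsymbol a_0+\sum_{j=1}^{N-1}\boldsymbol a_j\,f(\boldsymbol w^{\mathrm T}\boldsymbol x+b_j),\qquad \boldsymbol a_j\in\mathbb R^M,\quad \boldsymbol w(1)=1, \tag{1}
$$

*such that $G(\boldsymbol x_i)=F(\boldsymbol x_i)$ for all $i$. Its $D-1+M(N-1)$ trainable weights and $N-1+M$ trainable biases can be computed by solving $1+M$ regular systems of linear equations.*

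The proof occupies Sections 3.1–3.3. One system gives $\boldsymbol w$. The elimination that solves the other $M$ systems also selects the $b_j$, as its pivot positions.

### 3.1. Hidden Neuron Weights

Let $q$ be a positive common denominator of all sample coordinates, and take an integer $K>q\max_d L_d$. The regular triangular system

$$
\boldsymbol w(d+1)=K\,\boldsymbol w(d),\qquad d=1,\dots,D-1, \tag{2}
$$

gives $\boldsymbol w=(1,K,\dots,K^{D-1})^{\mathrm T}$. The integers $k_i=q\,\boldsymbol w^{\mathrm T}\boldsymbol x_i$ are distinct. Indeed, if $\boldsymbol x_i$ and $\boldsymbol x_l$ first differ in coordinate $d$, then $0<q|\boldsymbol x_i(d)-\boldsymbol x_l(d)|<K$, so $K^d$ does not divide $k_i-k_l$.

### 3.2. Hidden Outputs

Put $u(n)=f(n/q)$ for $n\in\mathbb Z$. On the samples, a neuron with bias $n/q$ produces the column

$$
\boldsymbol h_n=\big(u(n+k_1),\dots,u(n+k_N)\big)^{\mathrm T}.
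$$

*These columns span $\mathbb R^N$.* To see this, let $T$ be the shift $(Tz)(n)=z(n+1)$ on sequences $z:\mathbb Z\to\mathbb C$. Let $V$ be the space of sequences that vanish for all sufficiently negative $n$ in case (a), or that tend to zero at both ends in case (b). In either case $(T-1)u$ lies in $V$, and it is non-zero because $u$ is not constant.

For $\lambda\neq0$, the operator $T-\lambda$ maps $V$ injectively into itself, since it annihilates only multiples of $(\lambda^n)$, and $(\lambda^n)\notin V$. For any non-zero $\boldsymbol c\in\mathbb R^N$, the exponents $k_i$ being distinct, factorization over $\mathbb C$ gives

$$
P:=\sum_{i=1}^N c_iT^{k_i}=\gamma\,T^{e}\prod_r(T-\lambda_r),\qquad e\in\mathbb Z,\quad\gamma\ne0,\quad\lambda_r\neq0. \tag{3}
$$

Thus $P$ is injective on $V$. Hence $(T-1)Pu=P(T-1)u\neq0$, and so $Pu\neq0$. Since $(Pu)(n)=\boldsymbol c^{\mathrm T}\boldsymbol h_n$, no non-zero $\boldsymbol c$ is orthogonal to all the columns, as claimed.

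### 3.3. Biases and Output Weights

Apply Gaussian elimination to the columns $\boldsymbol 1,\boldsymbol h_0,\boldsymbol h_1,\boldsymbol h_{-1},\boldsymbol h_2,\dots$, where $\boldsymbol 1=(1,\dots,1)^{\mathrm T}$. Since they span $\mathbb R^N$, it finds $N$ pivot columns after finitely many steps. These form a regular matrix $\boldsymbol H=(\boldsymbol 1,\boldsymbol h_{n_1},\dots,\boldsymbol h_{n_{N-1}})$. With $b_j=n_j/q$, the conditions $G(\boldsymbol x_i)=F(\boldsymbol x_i)$ are exactly the $M$ regular systems

$$
\boldsymbol H\begin{pmatrix}\boldsymbol a_0(m)\\ \vdots\\ \boldsymbol a_{N-1}(m)\end{pmatrix}=\begin{pmatrix}F(\boldsymbol x_1)(m)\\ \vdots\\ F(\boldsymbol x_N)(m)\end{pmatrix},\qquad m=1,\dots,M. \tag{4}
$$

The trainable weights are $\boldsymbol w(2),\dots,\boldsymbol w(D)$ and the entries of $\boldsymbol a_1,\dots,\boldsymbol a_{N-1}$. The biases are $b_1,\dots,b_{N-1}$ and the entries of $\boldsymbol a_0$. This gives the stated counts and proves Theorem 1. □

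### 3.4. Comments and Extensions

The following remarks are not needed for the proof.

**Remark 1.** Each hidden neuron may have its own activation function from either class. While fewer than $N$ columns have been chosen, Section 3.2, applied to the function of the next neuron, supplies a column outside their span.

**Remark 2.** For the functions tested in [1] (Heaviside, Relu and tanh), suitable biases can be written down directly.

In case (a), number the samples so that $k_1>\dots>k_N$, and set $b_j=-k_{j+1}/q$. Neuron $j$ is then non-zero at sample $i$ exactly when $i\le j$. With the column $\boldsymbol 1$ moved to the end, $\boldsymbol H$ is triangular with a non-zero diagonal.

For $\sigma(t)=1/(1+e^{-t})$, any distinct biases work, by the classical argument for Cauchy matrices. With $z=e^t$, a combination $a_0+\sum_j a_j\sigma(t+b_j)$ equals $a_0+\sum_j a_jz/(z+e^{-b_j})$. Its numerator has degree at most $N-1$, so it is identically zero if it vanishes at $N$ points. The poles are distinct and non-zero, so all coefficients then vanish. The same conclusion follows for $\tanh t=2\sigma(2t)-1$.

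**Remark 3.** For an arbitrary $f$ in class (b), the number of columns inspected in Section 3.3 depends on $f$. So does the search for a sufficiently large scale factor in [1] (Remark 2 and Lemma A2). This dependence is unavoidable.

Suppose that, for fixed samples with non-constant targets, a deterministic method accessed $f$ through a bounded number of evaluations. Answer every evaluation with 0. Now take a step from 0 to 1 placed beyond all the queried points and all the neuron arguments of the returned network on the samples. This function belongs to class (b) and gives the same answers, but the network is constant on the samples.

**Remark 4.** Section 3.2 needs only that some polynomial in $T$ takes $u$ to a non-zero member of one of the two spaces $V$. Replacing $T-1$ by $(T-1)^2$ proves the theorem for softplus and leaky Relu. Replacing it by the identity proves the theorem for the Gaussian. None of these functions belongs to (a) or (b).

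**Remark 5.** The number $N-1$ is also the least upper bound, in the worst-case sense of Lemma A1 (Appendix A).

## 4. Results

### 4.1. A Worked Example

Consider the XOR targets $0,1,1,0$ at $(0,0),(1,0),(0,1),(1,1)$. Taking $q=1$ and $K=2$ gives $t=\boldsymbol x(1)+2\boldsymbol x(2)$, with sample values $0,1,2,3$. Let $f(t)=1$ for $t>3$ and $f(t)=0$ otherwise, which is a function of class (b).

Placing thresholds between the samples, without scaling the weights, gives only zero columns. The scale factor therefore cannot simply be deleted from the construction in [1]. Section 3.3 instead selects

$$
\boldsymbol h_1=(0,0,0,1)^{\mathrm T},\qquad \boldsymbol h_2=(0,0,1,1)^{\mathrm T},\qquad \boldsymbol h_3=(0,1,1,1)^{\mathrm T},
$$

and (4) gives $G=f(t+3)-f(t+1)$.

### 4.2. Comparison to Earlier Proofs

The hyperplane geometry in [1] can be replaced by any projection that separates the samples, as in [4,6]. The comparison is therefore made with this shortened threshold proof, and with the independence proof of [7,8]. All three arguments begin with a projection and end with a linear system. Table 1 lists what lies between.

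**Table 1.** Work needed to obtain a regular hidden output matrix.

| Proof | Steps | Activation functions | Additional parameters |
|---|---|---|---|
| Shortened threshold proof, cf. [1,4–6] | Sort the samples, place the thresholds and establish the sign pattern. For (a), use triangularity. For (b), scale the weights, find the limit matrix, prove it regular and transfer regularity to a finite scale. | (a) and (b), by separate arguments | A scale factor for (b) |
| Independence proof [7,8] | Take an orthogonal vector, smooth $f$, check that the smoothed function is not a low-degree polynomial, differentiate in the slope and invert a Vandermonde matrix. | Requires local integrability | A slope for each neuron |
| Section 3.2 | Take an orthogonal vector, factor its polynomial and apply the factors to $(T-1)u$. | (a) and (b), by one argument | None |

## 5. Discussion

The simplification comes from using rationality in a different place. In [1], it serves to separate the samples, which is equally possible for real samples. Here it makes $P$ a Laurent polynomial in a single shift, so the whole question reduces to the equation $z(n+1)=\lambda z(n)$. The two classes of activation functions differ only in the definition of $V$.

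The parameter count also becomes exact. For class (b), the construction in [1] multiplies all hidden weights by a factor that depends on $f$ and is not counted among the parameters. In (1), the first weight is 1, and the same $\boldsymbol w$ serves every admissible $f$.

The argument has two limitations. It relies on the rationality assumed in the theorem, whereas the threshold proof extends to real samples. It also concerns exact arithmetic, and no claim is made about numerical conditioning or training speed.

## 6. Conclusions

The zero-error mapping theorem of [1] has been proved using only the factorization of a polynomial and elementary linear algebra. The main outcomes are as follows:

- One argument covers both classes of activation functions, with the stated numbers of neurons, weights, biases and linear systems.
- Sorting, threshold placement, weight scaling and the limit matrix are all removed.
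- The same argument allows different activation functions in different neurons, and covers softplus, leaky Relu and the Gaussian.

## Appendix A

The following standard lower bounds (cf. [2,11]) are included for completeness.

**Lemma A1.** *A single hidden layer network with linear outputs needs at least $N-1$ hidden neurons in each of the following cases, even without weight sharing:*

*(i) the activation functions are arbitrary and the $N$ targets are affinely independent, which is possible when $M\ge N-1$;*

*(ii) the activation function is the Heaviside function, $M=1$, and the samples lie on a line with targets alternating between 0 and 1.*

**Proof.** (i) The outputs of a network with $p$ hidden neurons lie in an affine space of dimension at most $p$, so $p\ge N-1$. (ii) Each neuron changes its value at most once along the line, while the output must change in each of the $N-1$ gaps between samples. □

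## References

1. Kacur, J. Algebraic zero error training method for neural networks achieving least upper bounds on neurons and layers. *Computers* **2022**, *11*, 74.
2. Huang, S.-C.; Huang, Y.-F. Bounds on the number of hidden neurons in multilayer perceptrons. *IEEE Trans. Neural Netw.* **1991**, *2*, 47–55.
3. Sartori, M.A.; Antsaklis, P.J. A simple method to derive bounds on the size and to train multilayer neural networks. *IEEE Trans. Neural Netw.* **1991**, *2*, 467–471.
4. Huang, G.-B.; Babri, H.A. Upper bounds on the number of hidden neurons in feedforward networks with arbitrary bounded nonlinear activation functions. *IEEE Trans. Neural Netw.* **1998**, *9*, 224–229.
5. Llanas, B.; Sainz, F.J. Constructive approximate interpolation by neural networks. *J. Comput. Appl. Math.* **2006**, *188*, 283–308.
6. Zhang, C.; Bengio, S.; Hardt, M.; Recht, B.; Vinyals, O. Understanding deep learning requires rethinking generalization. In Proceedings of ICLR, 2017; arXiv:1611.03530.
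7. Pinkus, A. Approximation theory of the MLP model in neural networks. *Acta Numer.* **1999**, *8*, 143–195.
8. Constantinescu, V.-R.; Popescu, I. Approximation and interpolation of deep neural networks. *arXiv* **2023**, arXiv:2304.10552.
9. Ito, Y. Nonlinearity creates linear independence. *Adv. Comput. Math.* **1996**, *5*, 189–203.
10. Ito, Y. Independence of unscaled basis functions and finite mappings by neural networks. *Math. Sci.* **2001**, *26*, 117–126.
11. Chen, Y.; Li, A.; Kim, J.; Lavaei, J. Structural correspondence and universal approximation in diagonal plus low-rank neural networks. *arXiv* **2026**, arXiv:2605.05659.
12. Edgar, G.A.; Rosenblatt, J.M. Difference equations over locally compact abelian groups. *Trans. Amer. Math. Soc.* **1979**, *253*, 273–289.
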